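\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nuc}[1]{\|#1\|_*}
\newcommand{\Ts}{\Theta^\star}
\newcommand{\That}{\widehat\Theta}
\newcommand{\tail}{\overline\sigma_{r+1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Learning from Assortment Choices in High Dimensions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of estimating a nearly low-rank matrix of preferences from the choices that customers make among random assortments. The main theorem of Kallus and Udell bounds the error of nuclear-norm regularized maximum likelihood for this problem. Its proof goes through restricted strong convexity, peeling, concentration of an empirical process, a gradient bound, and a cone condition.

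We give a proof with none of these steps. The error is controlled by one nonnegative random variable, whose mean is so small that Markov's inequality suffices. The estimator and its tuning parameter are unchanged, and the upper limit on the sample size is removed.

The printed bound needs a correction when the a priori bound on the utilities is very small. We prove it as printed whenever that a priori bound is at least $1/10$, which includes the whole range covered by the original argument. Below $1/10$ we prove it with a corrected prefactor, and we show that the printed version is false below $1/300$.
\end{abstract}

\section{Introduction}

An online retailer shows each visitor a handful of products and records which one, if any, is bought. To personalize later offers, the retailer must turn these records into an estimate of how much each type of customer values each product. With $m$ types and $n$ products there are $mn$ unknowns, and usually far fewer records.

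\citet{KU} showed that when the unknowns form a matrix of rank $r$, a convex program learns them from about $r(m+n)\log(m+n)$ records. This recovery guarantee, their Theorem~3, is the main theorem of their paper. (We use the numbering of the arXiv version.) Our purpose is to give it a short proof.

\subsection{Problem setting}

Two features of the problem shape the analysis.

\paragraph{Choice data.}
Each record depends on all the utilities in the assortment offered, and the items of an assortment are drawn without replacement. Results on entrywise matrix completion therefore do not apply directly.

\paragraph{Few observations.}
Most items are never offered to most types. The empirical loss is then flat in most directions, although its expectation is strongly convex on the feasible set. Most of the original proof is spent transferring curvature from the expected loss to the empirical loss on a suitable set of directions.

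\subsection{Our approach}

We use the curvature of the expected loss only. From the gap between the expected and empirical losses we subtract the nuclear-norm penalty and a third of that curvature, and we take the supremum over the entire feasible set. A comparison argument replaces the gap by a random linear function. The supremum can then be bounded one singular value at a time, and only singular values larger than the tuning parameter contribute. These are rare, so the supremum has a polynomially small mean.

The proofs appear in the appendices. Appendix~\ref{app:main} contains the entire proof of the recovery guarantee.

\section{Problem statement}\label{sec:problem}

An instance consists of a distribution $\mu$ on the types $\{1,\dots,m\}$ and a utility matrix $\Ts\in\R^{m\times n}$. Item $0$ stands for no purchase, and we set $\Theta_{i0}=0$ for every matrix $\Theta$. The assortment sizes $1\le K_t\le K$ are arbitrary and may be random. Given the sizes, the observations $(i_t,S_t,j_t)$, $t=1,\dots,N$, are generated independently as follows.
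\begin{enumerate}
\item The type $i_t$ is drawn from $\mu$.
\item Independently, $S_t$ is drawn uniformly from the subsets of $\{1,\dots,n\}$ of size $K_t$.
\item The choice $j_t$ equals $j\in S_t\cup\{0\}$ with probability proportional to $\exp(\Ts_{i_tj})$.
\end{enumerate}
We condition on the sizes throughout. Our bounds depend on them only through $K$.

\paragraph{Notation.}
The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. We write $\nuc A$, $\fro A$, $\|A\|_2$ and $\|A\|_\infty$ for the nuclear, Frobenius, operator and entrywise maximum norms, and $A\cdot B=\tr(A^\top B)$. Let $x_+=\max\{x,0\}$, $d=m+n$, and $\tail=\sum_{k>r}\sigma_k(\Ts)$.

\paragraph{Results.}
In its simplest form the guarantee is the following. Theorem~\ref{thm:main} is the full statement.

\begin{theorem}[Informal]
Suppose that $\Ts$ has rank $r\ge1$ and bounded entries, that $K$ is bounded, and that $\mu$ is comparable to the uniform distribution. Then with high probability the regularized maximum likelihood estimator has mean squared error $O(rd\log d/N)$ per entry.
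\end{theorem}

\subsection{Related Work}

Low-rank choice models were analyzed for pairwise comparisons by \citet{LN}, for rankings and choices by \citet{OTX} and \citet{NOTX}, and for choices without a no-purchase option by \citet{KU16}. Like \citet{KU}, this work builds on the restricted strong convexity approach to matrix completion \citep{NW,Klopp}. There one bounds the gradient of the loss to confine the error to a cone, and then shows by concentration and peeling that the empirical loss is curved on that cone. The approach remains standard; see \citet{LW} for an account and \citet{WW} for a recent use.

A second line of work treats Lipschitz losses and asks for curvature only in expectation \citep{vdG,ACL,CLL}. We take that viewpoint from these papers. The most economical arguments we know of this kind are those of \citet{vdG} and \citet{CLL}, which use convexity in place of peeling. They concern scalar predictions. They also still choose a ball around the truth, apply a concentration theorem to a supremum over that ball, and prove that the estimator stays inside it. The proof below needs none of these three steps.

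The closest idea to ours is the offset Rademacher complexity of \citet{LRS}. They replace localization by a negative quadratic term inside the supremum, and they evaluate the supremum explicitly for linear classes. Our offset is deterministic and also includes the penalty. Including the penalty makes the mean so small that a first-moment bound gives the required probability. The soft-thresholded singular values that result are familiar from \citet{KLT}, who study a different estimator.

The individual tools are known as well. The replacement step in Lemma~\ref{lem:compare} is the argument of \citet{MZ}, in the vector form of \citet[Lemma~7]{Maurer}. Lemma~\ref{lem:trace} is the iteration of \citet{AW}, used for matrix completion by \citet{Recht}. The use of Mirsky's inequality in place of a subspace decomposition follows \citet{OMFH}. Our contribution is the way these are combined, and we prove both lemmas in full.

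\section{The Static Estimation Problem}

In this section we recall the estimator, state the guarantee, outline its proof, and compare it with the original.

\subsection{The Estimator}

The negative log likelihood is
\[
L(\Theta)=\frac1N\sum_{t=1}^NL_t(\Theta),\qquad
L_t(\Theta)=\log\Big(1+\sum_{j\in S_t}e^{\Theta_{i_tj}}\Big)-\Theta_{i_tj_t}.
\]
The estimator $\That$ of \citet{KU} is any solution of
\begin{equation}\label{eq:est}
\begin{array}{rl}
\text{minimize}&L(\Theta)+\lambda\nuc\Theta\\
\text{subject to}&\|\Theta\|_\infty\le a,
\end{array}
\qquad\text{where } a=\frac{\alpha}{\sqrt{mn}}.
\end{equation}

\subsection{Recovery Guarantee for the Parameter Matrix}

\begin{theorem}\label{thm:main}
Let $\tau\ge1$ and $\rho\ge1$. Assume that $1/\rho\le m\mu_i\le\rho$ for all $i$ and that $\|\Ts\|_\infty\le a$. Set
\[
\lambda=8\sqrt{\frac{\tau\rho Kd\log d}{mnN}},\qquad
\eta=\frac{(\rho K)^3d\log d}{N},\qquad
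\Lambda=192\,e^{3a}\sqrt{\tau mn\eta}.
\]
With probability at least $1-d^{-\tau}$, every solution $\That$ of \eqref{eq:est} satisfies
\begin{equation}\label{eq:sharp}
\fro{\That-\Ts}^2\le(r+1)\Lambda^2+2\Lambda\tail
\qquad\text{for all integers }0\le r\le\min\{m,n\}.
\end{equation}
On the same event, for all $1\le r\le\min\{m,n\}$ and with $\bar\alpha=\max\{\alpha,\sqrt{mn}/10\}$,
\begin{equation}\label{eq:printed}
\fro{\That-\Ts}\le4096\sqrt\tau\,\bar\alpha\,e^{8a}
\max\Big\{\sqrt{r\eta},\ (\tail\eta)^{1/4}\Big\}.
\end{equation}
\end{theorem}

The statement compares with Theorem~3 of \citet{KU} as follows.
\begin{itemize}
\item \emph{The bound.} Their bound is \eqref{eq:printed} with $\alpha$ in place of $\bar\alpha$. The two are identical when $a\ge1/10$. Section~\ref{sec:disc} treats smaller $a$.
\item \emph{Sample size.} Their assumption $N\le mn\log d$ is not needed.
\item \emph{Probability.} The failure probability falls from $3d^{-\tau}$ to $d^{-\tau}$.
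\item \emph{Size of utilities.} For a matrix of rank $r$, \eqref{eq:sharp} improves the dependence on $a$ from $ae^{8a}$ to $e^{3a}$.
\end{itemize}

\subsubsection{Proof sketch for Theorem~\ref{thm:main}}

Let $F(\Delta)=L(\Ts+\Delta)-L(\Ts)$, and let $\bar F$ be its expectation. Taylor's theorem gives $\bar F(\Delta)\ge3c\fro\Delta^2$ for an explicit $c$ (Lemma~\ref{lem:curv}). The proof studies
\[
Z=\sup_{\Delta:\ \Ts+\Delta\text{ feasible}}
\big\{\bar F(\Delta)-F(\Delta)-\lambda\nuc\Delta-c\fro\Delta^2\big\}\ \ge\ 0 .
\]
\begin{enumerate}
\item Each $L_t$ is Lipschitz in the utilities on offer. So, for an upper bound on $\E Z$, we may replace $\bar F(\Delta)-F(\Delta)$ by $G\cdot\Delta$, where $G$ is a sum of independent rank-one matrices (Lemma~\ref{lem:compare}). Maximizing over $\Delta$ gives
\[
\E Z\le\frac1{4c}\,\E\sum_k(\sigma_k(G)-\lambda)_+^2 .
\]
\item An exponential moment (Lemma~\ref{lem:trace}) bounds this by $d^{-\tau}\lambda^2/c$. Hence $Z\le\lambda^2/c$ with probability at least $1-d^{-\tau}$.
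\item Evaluating the expression in braces at $\Delta=\That-\Ts$, and using the optimality of $\That$, gives \eqref{eq:sharp}.
\end{enumerate}

\subsubsection{Discussion of Theorem~\ref{thm:main}}\label{sec:disc}

Table~\ref{tab:compare} shows what becomes of each part of the original proof.

\begin{table}[ht]\centering\small
\caption{The two proofs.}\label{tab:compare}
\begin{tabular}{ll}
\toprule
\citet{KU}&This paper\\\midrule
Taylor expansion (Lemma 2)&Kept, for the expected loss\\
Symmetrization and a cited comparison lemma (Lemma 7)&Proved directly, with the offset\\
Matrix Bernstein for the Rademacher sum (Lemma 7)&One exponential moment, proved directly\\
McDiarmid's inequality (Lemma 7)&Markov's inequality\\
Restricted strong convexity by peeling (Lemma 3)&Not needed\\
Separate treatment of errors outside the restricted set&Not needed\\
Matrix Bernstein for the gradient (Lemma 4)&Not needed\\
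Basic inequality, subspaces and cone (Lemmas 5 and 6)&Optimality and Mirsky's inequality\\
\bottomrule
\end{tabular}
\end{table}

The quantity $\bar\alpha$ corrects the printed statement. Between the first two displays in the proof of their Theorem~3, \citet{KU} replace $\sqrt{mn}$ by $2\alpha$. This step requires $a\ge1/2$, a condition that the theorem omits. Some such condition is necessary.

\begin{proposition}\label{prop:false}
Fix $0<a\le1/300$. There are instances with $m=n\to\infty$, $K=\rho=\tau=r=1$ and $N\le mn\log d$ for which \eqref{eq:printed}, with $\alpha$ in place of $\bar\alpha$, fails with probability tending to one.
\end{proposition}

For $1/300<a<1/10$ we do not decide whether the printed constant is valid. In that range \eqref{eq:printed} exceeds the printed bound by a factor of less than $30$.

The rank parameter in the printed bound must also be read as positive. If $\Ts=0$, $N=K=\rho=\tau=1$, $a>0$ and $m=n$ is large, then $\lambda<1/2=\|\nabla L(0)\|_2$. Thus $\That\ne0$, whereas the bound at $r=0$ would be zero.

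\section{The Dynamic Assortment Personalization Problem}

For completeness we also derive the regret bound of \citet{KU}. Suppose that a sale of item $j$ to type $i$ earns $W_{ij}\in[0,\omega]$. The retailer observes $i_t$ and then offers at most $K$ items. Regret is the expected revenue lost by time $T$ relative to a retailer who knows $\Ts$.

Their policy has a parameter $C$. At time $t$ it explores if it has so far explored at most $Crd\log t$ times. To explore, it offers a uniformly random set of $K$ items and then solves \eqref{eq:est} on all exploration data, with $\lambda=8\sqrt{\rho K/(Crmn)}$. Otherwise it exploits, by offering an assortment that is optimal under $\That$.

\begin{theorem}\label{thm:regret}
Let $\mu$ and $\Ts$ be as in Theorem~\ref{thm:main}, with $\operatorname{rank}(\Ts)\le r$ and $1\le r\le\min\{m,n\}$. Suppose that, for each type, every suboptimal assortment loses at least $\delta\in(0,\omega]$ in expected revenue. The regret is at most $((Crd+1)\log T+1)\,\omega$ in each of the following cases:
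\begin{enumerate}
\item[(a)] $C\ge2^{19}e^{6a}mn(\rho K)^3\omega^2/\delta^2$, and $T\ge1$ is arbitrary;
\item[(b)] $C=2^{22}K^6\rho^3\omega^2\alpha^2e^{16\alpha}/\delta^2$, and $1\le T\le d^{\,mnr/(Cd)}$.
\end{enumerate}
\end{theorem}

Case (b) gives their Theorem~6, for every $\alpha>0$. Since $\alpha^2=a^2mn$, both choices of $C$ grow with $mn$ when $a$ is fixed. The rate $O(r\max(m,n)\log T)$ therefore holds with a constant proportional to $C$.

\section{Conclusion}

Recovery of low-rank preferences from assortment choices rests on two properties of the logit loss: each term is Lipschitz, and the expectation is curved. Once the penalty is placed inside the supremum, one bound on a mean turns these properties into a high-probability guarantee.

\clearpage
\appendix
\noindent{\Large Appendices}

\section{Proof of the recovery guarantee}\label{app:main}

We quote three textbook inequalities for deterministic real matrices. For the first two see \citet[Section~7.4]{HJ}, and for the third see \citet[Section~IX.3]{Bhatia}.
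\begin{itemize}
\item \emph{Von Neumann:} $A\cdot B\le\sum_k\sigma_k(A)\sigma_k(B)$.
\item \emph{Mirsky:} $\nuc{A+B}\ge\sum_k|\sigma_k(A)-\sigma_k(B)|$.
\item \emph{Golden--Thompson:} $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric $A$ and $B$.
\end{itemize}

Let $f_t(\Delta)=L_t(\Ts+\Delta)-L_t(\Ts)$ and $F=\frac1N\sum_tf_t$, and let $\bar F$ be the deterministic function $\E F$. All suprema are over the compact set $\mathcal D=\{\Delta:\|\Ts+\Delta\|_\infty\le a\}$, which contains $0$. Put
\[
c=\frac{e^{-3a}}{24\rho Kmn},\qquad p=\frac{\rho d}{mn},\qquad
b=\frac{2\sqrt{\pi K}}{N},\qquad \ell=\tau\log d .
\]
Then $\lambda=8\sqrt{Kp\ell/N}$ and $\Lambda=\lambda/c$. Given the data, draw independent vectors $u_t\in\R^n$, with $u_t$ uniform on the unit sphere of the coordinates in $S_t$. With $e_i$ the $i$th unit vector of $\R^m$, let
\[
M=\sum_{t=1}^Ne_{i_t}u_t^\top .
\]

We state three lemmas, deduce the theorem, and then prove the lemmas.

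\begin{lemma}[Curvature in expectation]\label{lem:curv}
For every $\Delta\in\mathcal D$, we have $\bar F(\Delta)\ge3c\fro\Delta^2$.
\end{lemma}

\begin{lemma}[Comparison]\label{lem:compare}
For every deterministic continuous function $g$ on $\mathcal D$,
\[
\E\sup_\Delta\{g(\Delta)+\bar F(\Delta)-F(\Delta)\}\le\E\sup_\Delta\{g(\Delta)+bM\cdot\Delta\}.
\]
\end{lemma}

\begin{lemma}[Exponential moment]\label{lem:trace}
For $0\le\theta\le1$, we have $\E\sum_ke^{\theta\sigma_k(M)}\le d\exp(\frac58Np\theta^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $Np<4\ell$, then $\lambda>4p$, so $\Lambda>96e^{3a}d\ge2a\sqrt{mn}\ge\fro{\That-\Ts}$ and \eqref{eq:sharp} is trivial. In proving \eqref{eq:sharp} we may therefore assume that $\theta:=2\sqrt{\ell/(Np)}\le1$.

\emph{The random part.} Let
\[
Z=\sup_\Delta\big\{\bar F(\Delta)-F(\Delta)-\lambda\nuc\Delta-c\fro\Delta^2\big\}.
\]
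Taking $\Delta=0$ shows that $Z\ge0$. By Lemma~\ref{lem:compare} and von Neumann's inequality,
\[
\E Z\le\E\sum_k\max_{x\ge0}\big\{(b\sigma_k(M)-\lambda)x-cx^2\big\}
=\frac1{4c}\,\E\sum_k(b\sigma_k(M)-\lambda)_+^2 .
\]
Let $s=\theta\lambda/b=8\ell/\sqrt\pi$, so that $s\ge\frac92\ell\ge1$. Since $y_+^2\le e^y$ for all real $y$,
\[
(b\sigma-\lambda)_+^2=(\lambda/s)^2(\theta\sigma-s)_+^2\le\lambda^2e^{\theta\sigma-s}.
\]
Lemma~\ref{lem:trace} and $d\le e^\ell$ now give
\[
\E Z\le\frac{\lambda^2}{c}\exp\Big(\ell+\frac52\ell-\frac92\ell\Big)=\frac{\lambda^2}{c}\,d^{-\tau}.
\]
By Markov's inequality, $Z\le\lambda^2/c$ with probability at least $1-d^{-\tau}$.

\emph{The deterministic part.} Work on this event, and let $\Delta=\That-\Ts$. In Mirsky's inequality for $\Ts+\Delta$, take the sign $\sigma_k(\Ts)-\sigma_k(\Delta)$ for $k\le r$ and the opposite sign for $k>r$. This gives
\[
\nuc\That\ge\nuc\Ts-2\tail+\nuc\Delta-2\sum_{k\le r}\sigma_k(\Delta).
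\]
The last sum is at most $\sqrt r\fro\Delta$, and optimality gives $F(\Delta)\le\lambda(\nuc\Ts-\nuc\That)$. Hence
\[
F(\Delta)+\lambda\nuc\Delta\le2\lambda\tail+2\lambda\sqrt r\fro\Delta
\le2\lambda\tail+\frac{r\lambda^2}{c}+c\fro\Delta^2 .
\]
By Lemma~\ref{lem:curv} and the definition of $Z$, the left side is at least $2c\fro\Delta^2-\lambda^2/c$. Rearranging and dividing by $c$ proves \eqref{eq:sharp}.

\emph{The form \eqref{eq:printed}.} Let $B=4096\sqrt\tau\,\bar\alpha e^{8a}$. Since $\sqrt{mn}\le10\bar\alpha$, we have $2\Lambda\le B\sqrt\eta$ and
\[
\tail\le\nuc\Ts\le\sum_{i,j}|\Ts_{ij}|\le\alpha\sqrt{mn}\le10\bar\alpha^2\le B^2/4 .
\]
For $r\ge1$, the right side of \eqref{eq:sharp} is therefore at most
\[
\max\{4r\Lambda^2,\ 4\Lambda\tail\}\le B^2\max\big\{r\eta,\ \sqrt{\tail\eta}\big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Condition on $(i_t,S_t)=(i,S)$. For $j\in S$, the derivative of $L_t$ in $\Theta_{ij}$ is $q_j-\mathbf 1\{j_t=j\}$, where $(q_j)_{j\in S\cup\{0\}}$ are the choice probabilities under $\Theta$. So the conditional mean of $f_t$ vanishes at $\Delta=0$ together with its gradient. By Taylor's theorem it equals
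\[
\frac12\Big[\sum_{j\in S}q_j\Delta_{ij}^2-\Big(\sum_{j\in S}q_j\Delta_{ij}\Big)^2\Big]
\ge\frac12\sum_{j\in S}q_0q_j\Delta_{ij}^2,
\]
with $q$ evaluated at a point between $\Ts$ and $\Ts+\Delta$. The inequality is Cauchy--Schwarz, using $\sum_{j\in S}q_j=1-q_0$. The intermediate point has entries in $[-a,a]$, so
\[
q_0q_j\ge\frac{e^{-a}}{(1+K_te^a)^2}\ge\frac{e^{-3a}}{4K_t^2}.
\]
Finally, $\mathbb P(i_t=i,\ j\in S_t)=\mu_iK_t/n\ge K_t/(\rho mn)$. Hence
$\E f_t(\Delta)\ge e^{-3a}\fro\Delta^2/(8\rho K_tmn)\ge3c\fro\Delta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $(f_t')$ be an independent copy of $(f_t)$, let $\epsilon_t$ be independent uniform signs, and put $h_t=2f_t/N$. Then
\[
\E\sup\{g+\bar F-F\}
\le\E\sup\Big\{g+\frac1N\sum_t\epsilon_t(f_t'-f_t)\Big\}
\le\E\sup\Big\{g+\sum_t\epsilon_th_t\Big\}.
\]
The first step uses Jensen's inequality and the symmetry of $f_t'-f_t$. The second gives half of $g$ to each sample and splits the supremum.

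Now condition on the data and let $\xi_t(\Delta)=b\,e_{i_t}^\top\Delta u_t$. We claim that
\begin{equation}\label{eq:lip}
h_t(\Delta)-h_t(\Delta')\le\E_{u_t}|\xi_t(\Delta)-\xi_t(\Delta')| .
\end{equation}
Let $x$ be row $i_t$ of $\Delta-\Delta'$, with the entries outside $S_t$ set to zero. The gradient $(q_j-\mathbf 1\{j_t=j\})_{j\in S_t}$ of $L_t$ has Euclidean norm at most $\sqrt2$. So the left side of \eqref{eq:lip} is at most $2\sqrt2\|x\|_2/N$. A standard Gaussian vector $z$ on the coordinates $S_t$ has a uniform direction that is independent of its length. Therefore
\[
\sqrt{2/\pi}\,\|x\|_2=\E|z^\top x|=\E\|z\|_2\;\E|u_t^\top x|\le\sqrt K\,\E|u_t^\top x|,
\]
and \eqref{eq:lip} follows from the definition of $b$.

For any continuous function $\Psi$ on $\mathcal D$, \eqref{eq:lip} gives
\begin{align*}
2\,\E_{\epsilon_t}\sup\{\Psi+\epsilon_th_t\}
&=\sup_{\Delta,\Delta'}\{\Psi(\Delta)+\Psi(\Delta')+h_t(\Delta)-h_t(\Delta')\}\\
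&\le\E_{u_t}\sup_{\Delta,\Delta'}\{\Psi(\Delta)+\Psi(\Delta')+|\xi_t(\Delta)-\xi_t(\Delta')|\}\\
&=\E_{u_t}\big[\sup\{\Psi+\xi_t\}+\sup\{\Psi-\xi_t\}\big]
=2\,\E_{u_t}\sup\{\Psi+\xi_t\}.
\end{align*}
The absolute value can be dropped because $\Delta$ and $\Delta'$ may be exchanged, and the last equality uses the symmetry of $u_t$. Apply this for $t=1,\dots,N$, conditionally on the other variables, with $\Psi=g+\sum_{t'<t}\xi_{t'}+\sum_{t'>t}\epsilon_{t'}h_{t'}$. This replaces every $\epsilon_th_t$ by $\xi_t$, and $\sum_t\xi_t(\Delta)=bM\cdot\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
The symmetric $d\times d$ matrices
\[
H_t=\begin{pmatrix}0&e_{i_t}u_t^\top\\u_te_{i_t}^\top&0\end{pmatrix}
\]
are independent, and the eigenvalues of their sum include the singular values of $M$. They satisfy $H_t^3=H_t$, $\E H_t=0$, and
$\E H_t^2=\diag(\mu_1,\dots,\mu_m,\frac1n,\dots,\frac1n)\preceq pI$. For $0\le\theta\le1$ it follows that
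\[
\E e^{\theta H_t}=I+(\cosh\theta-1)\,\E H_t^2\preceq\big(1+\tfrac58p\theta^2\big)I .
\]
By Golden--Thompson and independence,
\[
\E\tr e^{\theta(H_1+\dots+H_t)}\le\big(1+\tfrac58p\theta^2\big)\,\E\tr e^{\theta(H_1+\dots+H_{t-1})}.
\]
Iterating from $\tr I=d$ proves the lemma.
\end{proof}

\section{Proof of the counterexample}

This appendix alone uses the matrix Bernstein inequality \citep[Theorem~1.6]{Tropp}. Let $Y_t$ be independent centered $n\times n$ matrices with $\|Y_t\|_2\le R$, and suppose that $\sum_t\E Y_tY_t^\top$ and $\sum_t\E Y_t^\top Y_t$ have operator norm at most $v$. Then for $x\ge0$,
\[
\mathbb P\Big(\Big\|\sum_tY_t\Big\|_2\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).
\]

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $\mu$ be uniform, let every entry of $\Ts$ equal $a$, and let $N=\lfloor512\,n\log(2n)/a^2\rfloor$. Then $N\le n^2\log(2n)$ for large $n$. Also $\lambda=8\sqrt\eta/n$, where $\sqrt\eta\ge a/16$ and $\sqrt\eta\to a/16$. Writing $S_t=\{k_t\}$, we have
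\[
\nabla L(0)=\frac1N\sum_t\Big(\frac12-\mathbf 1\{j_t\ne0\}\Big)e_{i_t}e_{k_t}^\top,
\qquad
\|\E\nabla L(0)\|_2=\frac1n\Big(\frac{e^a}{1+e^a}-\frac12\Big)\le\frac a{4n}\le\frac\lambda2 .
\]
Apply Bernstein's inequality to the centered summands with $R=1/N$, $v=1/(4nN)$ and $x=\lambda/2$. The fraction in the exponent equals $16\log(2n)/(\frac14+\frac43\sqrt\eta)$, which is at least $16\log(2n)$. So $\|\nabla L(0)\|_2<\lambda$ with probability at least $1-(2n)^{-15}$.

On that event convexity gives
\[
L(\Theta)+\lambda\nuc\Theta\ge L(0)+(\lambda-\|\nabla L(0)\|_2)\nuc\Theta,
\]
so $\That=0$ and the error is $an=\alpha$. The printed bound divided by $\alpha$ is $4096e^{8a}\sqrt\eta$, which tends to $256ae^{8a}<0.9$.
\end{proof}

\section{Proof of the regret bound}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Each round costs at most $\omega$. The exploration times are deterministic, and at most $Crd\log T+1$ of them occur by time $T$.

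The expected revenue $V\in[0,\omega]$ of an assortment offered to type $i$ has partial derivatives $q_j(W_{ij}-V)$. It is therefore $\omega$-Lipschitz in $\|\cdot\|_\infty$. So an exploitation round costs nothing whenever
\begin{equation}\label{eq:close}
\|\That-\Ts\|_\infty<\delta/(2\omega).
\end{equation}

(a) At an exploitation time $t$, necessarily $t\ge2$, the number $N$ of exploration rounds satisfies $t>N>Crd\log t\ge d$. Put $\tau=N/(Crd\log d)$, so that $\tau\ge\log t/\log d\ge1$. For this $\tau$, the policy's $\lambda$ is exactly that of Theorem~\ref{thm:main}. With probability at least $1-d^{-\tau}\ge1-1/t$, \eqref{eq:sharp} gives
\[
\fro{\That-\Ts}^2\le2r\Lambda^2<\frac{2^{17}e^{6a}mn(\rho K)^3}{C}\le\frac{\delta^2}{4\omega^2},
\]
which implies \eqref{eq:close}. Exploitation thus costs at most $\omega\sum_{t=2}^T1/t\le\omega\log T$.

(b) If $\delta>4a\omega$, then every feasible $\That$ satisfies \eqref{eq:close}, and only exploration has a cost. Otherwise $C\ge2^{18}mn$, and the restriction on the horizon forces $T\le d$. The regret is then at most $\omega T\le(Crd\log T+1)\,\omega$.
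\end{proof}

\end{document}
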